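# Beyond heSRPT: An Efficient Approximation Scheme and Strong NP-Hardness for Power-Law Parallel Jobs With Known Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A job with speedup function $k^p$, $0<p<1$, gains less from each extra server than from the one before. Berg, Vesilo and Harchol-Balter found the allocation policy, heSRPT, that minimizes mean flow time when all jobs have the same exponent and are present at time zero. They left open the case of arrivals and the case of unequal speedup functions.

We study both cases offline, with sizes and arrival times known in advance. For every fixed $p<1$, we compute a policy whose weighted flow time is within a factor $1+\varepsilon$ of optimal. The running time is $f(\varepsilon,p)$ times a fixed polynomial in the input length, and no extra speed or servers are used. Arrival times and weights are arbitrary. Each job may have its own speedup function $k^{p_j}$ with $0<p_j\le p$, or more generally any nondecreasing concave speedup function with $s_j(\lambda k)\ge\lambda^p s_j(k)$ for $0\le\lambda\le1$. We also prove that exact optimization is strongly NP-hard for every fixed rational $p\in(0,1)$, even with unit weights and the common speedup function $k^p$. Unless P = NP, the running time cannot be made polynomial in $1/\varepsilon$.

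## 1 Introduction

A cluster that runs parallelizable jobs must keep deciding how to divide its servers among them. Concentrating servers on a short job removes that job quickly. Spreading them out completes more work per unit of time. Berg, Vesilo and Harchol-Balter [6] resolved this tension exactly for a batch of jobs with speedup function $s(k)=k^p$. When $m$ jobs remain, their policy heSRPT gives the $i$-th largest job the fraction

$$\left(\frac{i}{m}\right)^{\frac1{1-p}}-\left(\frac{i-1}{m}\right)^{\frac1{1-p}}$$

of the servers, and this minimizes mean flow time.

They name three limitations of this theorem: all jobs are present at time zero, all jobs share one speedup function, and that function is an exact power. We remove the first two and relax the third, at the price of a factor $1+\varepsilon$. We then show that some such price is necessary once jobs arrive over time, unless P = NP.

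### Prior Work

For a batch, heSRPT was extended in [7] to weights that favor small jobs. Li, Ju, Eryilmaz and Shroff [17] treat the same weights under a common, smooth, strictly concave speedup function. For a class of batch problems that includes job-dependent concave speedups, Jäger, Lindermayr and Zondervan [14] express the optimum as a minimum over all job orders and give a polynomial-time $(2+\varepsilon)$-approximation.

For flow time with arrivals, the closest work is by Vaze and Nair [19]. For unit weights and a common speedup function $k^p$, they give an online policy whose competitive ratio depends only on $p$. Their bound is 345 for $1/3\le p\le 1/2$. Other online guarantees need faster servers [10, 14], or concern a related model and grow with the range of job sizes [13]. Online policies have less information than ours. However, we know of no better guarantee for the offline problem than the constant factors that online policies provide.

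The case $p=1$ is single-machine scheduling. There SRPT minimizes total flow time under arbitrary arrivals [18]. Weighted flow time is strongly NP-hard [15], and Armbruster, Rohwedder and Wiese [2] gave an approximation scheme for it. Hardness with unit weights is known for sequential jobs on parallel machines [5] and for speed scaling [1]. None of these results covers the speedup function $k^p$ with $p<1$.

We borrow several techniques:

- Shifted grids come from Hochbaum and Maass [12] and Arora [3], and shifts with an odd denominator from Chan [8].
- Dynamic programming over nested time intervals is used for flow time in [2, 4].
- Lemma 1 is an elementary version of the passage from Carleson families to sparse families in harmonic analysis [16].
- Replacing a process by a Markov process with the same marginals goes back to Derman and Strauch [9].
- Blocking a period of time with a stream of tiny jobs is a classical device in hardness proofs [15].

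### The Model

As in [6], the $N$ servers form one continuously divisible resource. There are $M$ jobs. Job $j$ has an arrival time $r_j\ge0$, a size $x_j>0$, a weight $w_j>0$ and a speedup function $s_j$. On a fraction $\theta$ of the system it runs at rate $\sigma_j(\theta)=s_j(\theta N)$.

Fix a rational $p\in(0,1)$. We call $\sigma_j$ **$p$-sublinear** if it is concave and nondecreasing on $[0,1]$, satisfies $\sigma_j(0)=0<\sigma_j(1)$, and

$$\sigma_j(\lambda\theta)\ge\lambda^p\sigma_j(\theta)\qquad\text{for all }\lambda,\theta\in[0,1].\tag{1}$$

Examples are $s_j(k)=k^{p_j}$ and $s_j(k)=\min\{k,k_j\}^{p_j}$ with $0<p_j\le p$, and positive combinations of these.

A **schedule** $P$ consists of measurable allocation functions $\theta^P_j(t)\ge0$ and numbers $F^P_j$ with three properties:

- $\sum_j\theta_j^P(t)\le1$ for all $t$;
- $\theta_j^P$ vanishes outside $[r_j,r_j+F^P_j)$;
- $\int\sigma_j(\theta^P_j(t))\,dt\ge x_j$.

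The flow time of job $j$ is then at most $F_j^P$. We write $\mathrm{cost}(P)=\sum_jw_jF^P_j$. The infimum OPT of this cost is the optimal weighted flow time. Equal weights give mean flow time, and weights $\sigma_j(1)/x_j$ give mean slowdown, in each case up to the factor $M$.

The numbers $r_j,x_j,w_j$ are rational, and $L$ denotes the input length. We assume that, at rational arguments, $\sigma_j$ can be approximated from below with relative error $\xi$ in time polynomial in $L$, $1/\xi$ and the length of the argument. This holds for rational powers. After dividing $x_j$ and $\sigma_j$ by an estimate of $\sigma_j(1)$, we may assume $1\le\sigma_j(1)\le2$.

### Why Arrivals Change the Problem

For $p=1$, it is optimal to apply the batch rule to whichever jobs are present. For $p<1$ this fails with only three jobs.

Let $\sigma(\theta)=\sqrt\theta$, and let two jobs of size 1 arrive at time 0. Then heSRPT completes them at times $2/\sqrt3$ and $1+1/\sqrt3$. An equal split completes both at time $\sqrt2$, which is worse in total.

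Now let a third job of size $x=1+1/\sqrt3-\sqrt2$ arrive at time $\sqrt2$. The equal split has just emptied the system, so its total flow time is $2\sqrt2+x\approx2.99$. Under heSRPT, two jobs of remaining size $x$ are present. The best continuation gives a total of $2/\sqrt3+\sqrt2+(1+\sqrt3)x\approx3.01$.

A scheduler must therefore choose which jobs to finish before each arrival. These choices are the source of the hardness.

### Contributions

- We give an efficient polynomial-time approximation scheme for offline weighted flow time. It allows arbitrary arrival times, arbitrary weights and job-dependent $p$-sublinear speedups, for any fixed $p<1$ (Theorem 2).
- We show that adding arrival times to the model of [6] makes it strongly NP-hard for every fixed rational $p\in(0,1)$. It then has no fully polynomial-time approximation scheme unless P = NP (Theorem 3).
- We show how to track the servers used on all time scales with a randomized counter whose range does not depend on $M$ (Lemmas 5 and 6). This is what allows unequal speedup functions.

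## 2 A Warm-up: Trading Servers for Time

Condition (1) lets us take servers away from a schedule while controlling the delay of every individual job. We need this in two forms, and both rest on the following lemma. Intervals are half-open, and $|\cdot|$ denotes Lebesgue measure.

**Lemma 1.** *Let $J_1,\dots,J_M$ be intervals of positive length, and let $b_1,\dots,b_M\ge0$ and $\kappa>0$. Suppose that, for every $j$,*

$$\sum_{i:\ |J_i|\le|J_j|,\ J_i\cap J_j\ne\emptyset}b_i|J_i|\le\kappa|J_j|.$$

*Then there are sets $E_j\subseteq J_j$ with $|E_j|\ge|J_j|/2$ and $\sum_jb_j\mathbf 1_{E_j}\le2\kappa$ everywhere. They are finite unions of intervals, computable in polynomial time for rational data.*

*Proof.* Number the intervals by nondecreasing length and put $f_j=\sum_{i\le j}b_i\mathbf 1_{J_i}$. Then $\int_{J_j}f_j\le\kappa|J_j|$. By Markov's inequality, $E_j=\{t\in J_j:f_j(t)\le2\kappa\}$ has measure at least $|J_j|/2$.

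If $j$ is the largest index with $t\in E_j$, then $\sum_ib_i\mathbf 1_{E_i}(t)\le f_j(t)\le2\kappa$. Finally, each $f_j$ is constant between consecutive endpoints of the intervals. ∎

For Sections 2 and 3, fix $\varepsilon\in(0,1]$ and the following constants. "Power of two" includes negative powers.

- $\delta$ is the largest power of two with $\delta\le\varepsilon/32$.
- $\eta$ is the largest power of two with $\eta^{1-p}\le\delta/192$.
- $K$ is the smallest power of two with $K^{1-p}\ge32/\eta$.
- $\zeta=\eta^2\delta/K$.

We also fix an arbitrary schedule $A$, called the **guide**. Let $G_j$ be the smallest power of two that is at least $F_j^A$. Let $a_j\le1$ be the smallest power of two that is at least $\max\{1/M,\ G_j^{-1}\int\theta_j^A\}$. Jensen's inequality and the definitions give

$$G_j\sigma_j(a_j)\ge x_j,\qquad a_jG_j\le2\int\theta^A_j+\frac{2G_j}{M},\qquad \sum_jw_jG_j\le2\,\mathrm{cost}(A).\tag{2}$$

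### 2.1 Running Every Job on a Few Servers

**Lemma 2.** *From the numbers $G_j$ and $a_j$ one can compute, in polynomial time, a schedule $B$ with $\sum_j\theta^B_j\le\eta$ and $F_j^B=KG_j$ for all $j$.*

*Proof.* Take $J_j=[r_j,r_j+KG_j)$ and $b_j=a_j/K$. The intervals $J_i$ that meet $J_j$ and are no longer than $J_j$ all lie in one interval of length $3|J_j|$. Each $J_i$ contains the support of $\theta^A_i$. By (2), the sum of $b_i|J_i|=a_iG_i$ over these intervals is at most $6|J_j|+2G_j\le8|J_j|$.

Apply Lemma 1 with $\kappa=8$, and set $\theta^B_j=\frac{\eta a_j}{16K}\mathbf 1_{E_j}$. These allocations sum to at most $\eta$. By (1) and (2), job $j$ receives work at least

$$\frac{KG_j}2\left(\frac{\eta}{16K}\right)^p\sigma_j(a_j)\ge\frac{K^{1-p}\eta}{32}\,x_j\ge x_j.\qquad∎$$

### 2.2 Making Room in a Schedule

The next lemma prepares any schedule for rounding. It creates spare servers and spare work, and it prevents a job's work from being concentrated in a very short time.

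**Lemma 3.** *For every schedule $P$ there are functions $\tilde\theta_j\ge0$ and numbers $\tilde F_j>0$ with the following properties, where $W_j=\int\sigma_j(\tilde\theta_j)$.*

*(a) $\sum_j\tilde\theta_j\le1-4\eta$.*

*(b) $\tilde\theta_j$ vanishes outside $[r_j,r_j+\tilde F_j)$, and $\tilde F_j\le\min\{2KG_j,\ (1+\delta)F_j^P+2\delta G_j\}$.*

*(c) $(1-5\eta)W_j\ge x_j$.*

*(d) $\sigma_j(\sup_t\tilde\theta_j(t))\le\eta W_j/(\zeta G_j)$.*

*Proof.* If $F_j^P\le KG_j$, put $\psi_j=(1-6\eta)\theta_j^P$ and $F_j=\max\{F^P_j,\delta G_j\}$. Otherwise put $\psi_j=(1-6\eta)\theta^B_j$ and $F_j=KG_j$. In both cases $\psi_j$ vanishes outside $[r_j,r_j+F_j)$, and

$$\delta G_j\le F_j\le\min\{KG_j,\ F^P_j+\delta G_j\}.$$

Also $\sum_j\psi_j\le(1-6\eta)(1+\eta)\le1-5\eta$. Define

$$b_j=\frac1{F_j}\int\psi_j,\qquad X_j=F_j\sigma_j(b_j),\qquad Y_j=\int\sigma_j(\psi_j).$$

Concavity gives $X_j\ge Y_j\ge(1-6\eta)x_j$.

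We give job $j$ extra service in $J_j=[r_j+F_j,\ r_j+(1+\delta)F_j)$. If $J_i$ meets $J_j$ and is no longer than $J_j$, then $\psi_i$ is supported in $[r_j-\delta F_j,\ r_j+(1+\delta)F_j)$. This interval has length at most $2F_j$. So the sum of $b_i|J_i|=\delta\int\psi_i$ over such $i$ is at most $2|J_j|$. Apply Lemma 1 with $\kappa=2$, and set

$$\tilde\theta_j=\min\{\psi_j,Kb_j\}+\frac{\eta b_j}4\mathbf 1_{E_j},\qquad\tilde F_j=(1+\delta)F_j.$$

The two terms of $\tilde\theta_j$ have disjoint supports. Properties (a) and (b) follow.

Where $\psi_j>Kb_j$, condition (1) gives

$$\sigma_j(\psi_j)\le(\psi_j/b_j)^p\sigma_j(b_j)\le K^{p-1}(\psi_j/b_j)\,\sigma_j(b_j).$$

Hence the truncation loses work at most $K^{p-1}X_j\le\eta X_j$. The work gained on $E_j$ is at least

$$\frac{\delta F_j}2\left(\frac\eta4\right)^p\sigma_j(b_j)\ge\frac{\delta\eta^p}8X_j\ge24\eta X_j.$$

Thus $W_j\ge Y_j+23\eta X_j\ge(1+23\eta)(1-6\eta)x_j$. Since $\eta\le1/192$, we have $(1+23\eta)(1-11\eta)\ge1$, which proves (c).

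Finally, $\tilde\theta_j\le\min\{1,Kb_j\}$, so

$$\sigma_j(\sup_t\tilde\theta_j(t))\le K\sigma_j(b_j)=\frac{KX_j}{F_j}\le\frac{KW_j}{\eta\delta G_j}=\frac{\eta W_j}{\zeta G_j}.\qquad∎$$

## 3 Minimizing Weighted Flow Time

By Lemma 3, we need only consider flow times of job $j$ up to a constant multiple of $G_j$. Rounding these flow times up by $\delta G_j$ costs a small fraction of $\mathrm{cost}(A)$. So even a poor guide assigns a usable time scale to each job. The difficulty is that jobs on many different time scales compete for the same servers.

### 3.1 Overview of the Results

We first show that any guide can be turned into a schedule that inherits only a small fraction of the guide's cost.

**Theorem 1 (Improvement Step).** *Let all speedups be $p$-sublinear. From the numbers $G_j,a_j$ of a guide $A$, one can compute a rational, piecewise constant schedule $A'$ with*

$$\mathrm{cost}(A')\le(1+\delta)\,\mathrm{OPT}+8\delta\,\mathrm{cost}(A).$$

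*The running time is a function of $\varepsilon$ and $p$ times a fixed polynomial in $L+\max_j|\log_2G_j|$.*

Sections 3.2 to 3.4 reduce Theorem 1 to a finite optimization problem, which Section 3.5 solves. Repeating the step gives our main result.

**Theorem 2 (Near-Optimal Allocation Function).** *Fix a rational $p\in(0,1)$. Consider offline instances with arbitrary arrival times, sizes and positive weights, and with job-dependent $p$-sublinear speedups that can be evaluated as in Section 1. For every $\varepsilon\in(0,1]$, a deterministic algorithm computes a piecewise constant schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $f(\varepsilon,p)\,L^{O(1)}$. The exponent of $L$ does not depend on $\varepsilon$ or $p$.*

Theorem 2 is also proved in Section 3.5. Section 4 proves the complementary negative result.

**Theorem 3 (Hardness).** *Fix a rational $p\in(0,1)$. Let all weights be 1, and let all jobs have speedup function $k^p$, with sizes measured in units of $N^p$. Minimizing total flow time with arrival times is strongly NP-hard. It admits no fully polynomial-time approximation scheme unless P = NP.*

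### 3.2 Nesting the Time Scales

Let $h$ be the smallest odd integer with $h\ge3K^2/(\zeta\delta)$. Put $D=2^h$ and $Z=D\max_jG_j$. Each pair $\beta,z\in\{0,\dots,h-1\}$ defines a grid, whose **cells** are the intervals

$$\left[\frac{zZ}h+i\ell,\ \frac{zZ}h+(i+1)\ell\right),\qquad i\in\mathbb Z,\quad\ell\in\{2^\beta D^k:k\in\mathbb Z\}.$$

Every cell splits into $D$ cells of equal length, its **children**.

Let $\ell_j$ be the largest cell length that is at most $\zeta G_j$. Job $j$ is **good** if $[r_j,r_j+2KG_j)$ lies in a single cell of length $D\ell_j$. That cell is the **home** of $j$. All other jobs are **bad**.

**Lemma 4.** *One of the $h^2$ grids satisfies $\sum_{j\text{ bad}}w_jKG_j\le\delta\sum_jw_jG_j$.*

The proof is a shifting argument, given in Appendix A. We find such a grid by trying them all. Bad jobs will follow the schedule $B$ of Lemma 2.

The good jobs define a finite forest. Its **roots** are the cells that contain a home and are as long as the longest home. A cell is **inner** if it lies in a root and contains a home. Containment need not be strict, so roots and homes are inner. A child of an inner cell that is not itself inner is a **leaf**. From now on, "cell" means an inner cell or a leaf. Every time in a root lies in exactly one leaf.

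### 3.3 Counter Plans

Fix a time $t$ and walk from its leaf to its root. At each cell we meet the jobs with that home and give them servers. We record the servers given out so far in an integer counter, in units of $1/Q$ of the system. The counter moves at random, and only its expected increase has to cover the allocation.

Define

$$Q=\eta^{-3},\qquad\bar Q=(1-3\eta)Q,\qquad\Lambda=\lceil\log_2M\rceil+2,\qquad T=\frac{3K(Q+1)\Lambda}\zeta.$$

These are integers. The counter takes values $n\in\{0,\dots,\bar Q\}$. Distributions of the counter are row vectors, and $e_0$ is the point mass at 0.

**Rounded allocations.** Put $\eta'=\eta/(2\Lambda)$. Let $\Gamma$ consist of 0 and all numbers $(1+\eta')^{-i}\ge\eta/(2M)$ with $i=0,1,2,\dots$. For $y\in[0,1]$, let $\lfloor y\rfloor_\Gamma$ be the largest element of $\Gamma$ that is at most $y$, and let $y^+=\max\{y,\eta/M\}$. Then

$$(\lfloor y\rfloor_\Gamma)^+\ge(1-\eta)y.\tag{3}$$

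At each point $y^+$ with $y\in\Gamma$, fix a rational estimate $\hat\sigma_j$ of $\sigma_j$ with $(1-\eta)\sigma_j\le\hat\sigma_j\le\sigma_j$.

**Rounded sums.** For each home, fix a binary tree of depth at most $\Lambda$ whose leaves are the jobs with that home. Given values $y_j\in\Gamma$ for these jobs, compute $\bigoplus_jy_j$ by adding along the tree and applying $\lfloor\cdot\rfloor_\Gamma$ after each addition. The result is undefined if some addition exceeds 1, and the empty sum is 0.

The rounded sum is defined whenever $\sum_jy_j\le1$. Each rounding loses a factor of at most $1+\eta'$, and $(1+\eta')^\Lambda\le1+\eta$. So whenever the rounded sum is defined,

$$\bigoplus_jy_j\le\sum_jy_j\le(1+\eta)\bigoplus_jy_j.\tag{4}$$

**Definition.** A **counter plan** specifies the following data.

- For each good job $j$, a deadline $d_j>r_j$ that is the right endpoint of a child of its home. A child $u$ of the home is **usable** for $j$ if $u\subseteq[r_j,d_j)$.
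- For each good job $j$, a table $\varphi_j(u,n)\in\Gamma$, indexed by the children $u$ of its home and the counter values $n$. The table vanishes on unusable children.
- For each non-root cell $u$, a stochastic matrix $\Pi_u$ on the counter values.
- For each cell $u$, a vector $m_u\in\{0,1/T,\dots,1\}^{\bar Q+1}$.

The data must satisfy three conditions.

**(C1)** If $u$ is a leaf, then $m_u=e_0$. If $v$ is inner, then $m_v\le\frac1D\sum_{u\text{ child of }v}m_u\Pi_u$ in every coordinate.

**(C2)** For each child $u$ of an inner cell $v$ and each $n$, the rounded sum $U(u,n)=\bigoplus_j\varphi_j(u,n)$ over the jobs with home $v$ is defined, and

$$\sum_{n'}\Pi_u(n,n')(n'-n)\ge Q\,U(u,n).$$

**(C3)** For each good job $j$,

$$\sum_{u\text{ usable for }j}|u|\sum_nm_u(n)\,\hat\sigma_j\big(\varphi_j(u,n)^+\big)\ge x_j.$$

The cost of the plan is $\sum_{j\text{ good}}w_j(d_j-r_j)$.

Although the counter is random, a plan yields a deterministic schedule.

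**Lemma 5.** *Every counter plan yields a schedule of the good jobs that meets the deadlines $d_j$, is constant on each leaf, and uses at most a fraction $1-\eta$ of the system.*

*Proof.* For a time $t$ in a root, let $u_0\subset\dots\subset u_k$ be the cells containing $t$, from leaf to root. Consider the Markov chain with $n_0=0$ that moves from $n_i$ to $n_{i+1}$ according to $\Pi_{u_i}$. Let $\rho_{u_i,t}$ be the distribution of $n_i$. If $t$ lies in a cell $u$ that is usable for $j$, set

$$\theta_j(t)=\sum_n\rho_{u,t}(n)\,\varphi_j(u,n)^+.$$

Otherwise set $\theta_j(t)=0$.

By (C1) and induction from the leaves, $|u|^{-1}\int_u\rho_{u,t}\,dt\ge m_u$ in every coordinate. By concavity,

$$\int\sigma_j(\theta_j)\ge\sum_{u\text{ usable}}|u|\sum_nm_u(n)\,\sigma_j\big(\varphi_j(u,n)^+\big),$$

and this is at least $x_j$ by (C3).

At time $t$, only jobs with homes among $u_1,\dots,u_k$ hold servers. Using $y^+\le y+\eta/M$, then (4), then (C2), we get

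$$\sum_j\theta_j(t)\le\eta+(1+\eta)\sum_{i<k}\mathbb E\,U(u_i,n_i)\le\eta+\frac{1+\eta}Q\sum_{i<k}\mathbb E[n_{i+1}-n_i].$$

The last sum equals $\mathbb E\,n_k\le\bar Q$. So the total is at most $\eta+(1+\eta)(1-3\eta)\le1-\eta$. ∎

### 3.4 Some Counter Plan Is Nearly Optimal

**Lemma 6.** *For every schedule $P$ there is a counter plan with $d_j-r_j\le(1+\delta)F^P_j+3\delta G_j$ for every good job $j$.*

*Proof.* Take $\tilde\theta_j$, $\tilde F_j$ and $W_j$ from Lemma 3.

*Step 1: deadlines.* By Lemma 3(b), the interval $[r_j,r_j+\tilde F_j)$ lies in the home of $j$. Let $d_j$ be the first right endpoint of a child of the home that is at least $r_j+\tilde F_j$. These children have length at most $\zeta G_j\le\delta G_j$. Hence $d_j$ satisfies the stated bound, and also $d_j-r_j\le3KG_j$.

Let $\theta_j^\circ$ equal $\tilde\theta_j$ on usable children and 0 elsewhere. The two functions differ only on the child containing $r_j$. So Lemma 3(d) gives

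$$\int\sigma_j(\theta^\circ_j)\ge(1-\eta)W_j.\tag{5}$$

*Step 2: a random counter.* For each inner cell $v$, let $\Theta_v(t)$ be the sum of $\theta_j^\circ(t)$ over the jobs with home $v$. Draw independent uniform variables $\omega_v\in[0,1)$ and put

$$\xi_v(t)=\lfloor Q\Theta_v(t)+\omega_v\rfloor.$$

This variable has mean $Q\Theta_v(t)$ and variance at most $Q\Theta_v(t)$.

Set $n_u(t)=0$ when $u$ is the leaf containing $t$. If $t$ lies in a child $u$ of $v$, call $v$ **open** at $t$ when $n_u(t)+Q\Theta_v(t)\le\bar Q$, and set

$$n_v(t)=n_u(t)+\xi_v(t)\,\mathbf 1\{v\text{ open at }t\}.$$

Since $\bar Q$ is an integer, the counter never exceeds $\bar Q$. Neither $n_u(t)$ nor the event that $v$ is open depends on $\omega_v$.

Suppose $v$ is not open at $t$. Let $v'$ range over the inner cells with $t\in v'\subsetneq v$. By Lemma 3(a),

$$\sum_{v'}\xi_{v'}(t)\ge n_u(t)>\bar Q-Q\Theta_v(t)\ge\eta Q+\sum_{v'}Q\Theta_{v'}(t).$$

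The sum on the left has variance at most $Q$, however many terms it has. Chebyshev's inequality gives, for every $t\in v$,

$$\Pr[v\text{ is not open at }t]\le\frac Q{(\eta Q)^2}=\eta.\tag{6}$$

*Step 3: tables and matrices.* For a cell $u$, draw $t$ uniformly from $u$, independently of the $\omega$'s. Let $m^*_u$ be the distribution of $n_u(t)$. If $u$ is a child of $v$, define, for the jobs $j$ with home $v$,

$$\Pi_u(n,n')=\Pr[n_v(t)=n'\mid n_u(t)=n],$$

$$\varphi^*_j(u,n)=\mathbb E\big[\theta_j^\circ(t)\,\mathbf 1\{v\text{ open at }t\}\ \big|\ n_u(t)=n\big].$$

When $m^*_u(n)=0$, take $\Pi_u(n,n)=1$ and $\varphi^*_j(u,n)=0$. Averaging over $\omega_v$ first shows that

$$\sum_{n'}\Pi_u(n,n')(n'-n)=Q\sum_j\varphi^*_j(u,n).$$

Moreover $\sum_j\varphi_j^*(u,n)\le1$. By (4), the tables $\varphi_j=\lfloor\varphi^*_j\rfloor_\Gamma$ satisfy (C2).

The conditional form of Jensen's inequality, together with (6) and (5), gives

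$$\sum_{u\text{ usable}}|u|\sum_nm^*_u(n)\,\sigma_j(\varphi^*_j(u,n))\ge(1-\eta)\int\sigma_j(\theta^\circ_j)\ge(1-2\eta)W_j.\tag{7}$$

*Step 4: rounding the distributions.* The true distributions satisfy $m^*_v=\frac1D\sum_um^*_u\Pi_u$. Set $m_u=e_0$ at the leaves. Going upward, obtain $m_v$ by rounding each coordinate of $\frac1D\sum_um_u\Pi_u$ down to a multiple of $1/T$. Then (C1) holds, and $m_v\le m^*_v$ by induction.

The missing mass $\lambda_v=1-\sum_nm_v(n)$ is zero at leaves. At inner cells it satisfies

$$\lambda_v\le\frac{Q+1}T+\frac1D\sum_{u\text{ child of }v}\lambda_u.$$

There are at most $\min\{D^k,M\}$ inner cells $k$ generations below $v$, because they are disjoint and each contains a home. Therefore

$$\lambda_v\le\frac{Q+1}T\sum_{k\ge0}\min\{1,MD^{-k}\}\le\frac{(Q+1)\Lambda}T=\frac\zeta{3K}.$$

The usable children of job $j$ have total length at most $3KG_j$. Also $\varphi_j^*\le\sup_t\tilde\theta_j(t)$. By Lemma 3(d), replacing $m_u^*$ with $m_u$ in (7) loses at most

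$$3KG_j\cdot\frac\zeta{3K}\cdot\frac{\eta W_j}{\zeta G_j}=\eta W_j.$$

Finally, (3) and concavity give $\hat\sigma_j(\varphi_j^+)\ge(1-\eta)^2\sigma_j(\varphi^*_j)$. So the left side of (C3) is at least

$$(1-\eta)^2(1-3\eta)W_j\ge(1-5\eta)W_j\ge x_j,$$

where the last inequality is Lemma 3(c). ∎

### 3.5 Finding the Allocation Function

**Lemma 7.** *A cheapest counter plan, and its schedule from Lemma 5, can be computed within the time bound of Theorem 1.*

*Proof.* For a cell $v$ and a vector $m$, let $V(v,m)$ be the least cost of a plan for the subtree at $v$ with $m_v=m$. Such a plan covers the jobs whose homes lie in $v$, and it does not include $\Pi_v$. The rest of a full plan interacts with it only through $m_v$. For a leaf, $V(v,e_0)=0$ and all other values are infinite.

For an inner cell $v$, enumerate the vectors $m_u$ of its $D$ children. For each choice, do the following.

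1. For each job with home $v$, list all pairs $(d_j,\varphi_j)$ that satisfy (C3).
2. Merge these lists along the binary tree of $v$. At each node of that tree, keep one cheapest choice for each table of partial rounded sums. This gives the least cost of the jobs with home $v$ for each table $U$.
3. For each $U$ and each candidate $m_v$, test whether there are stochastic matrices $\Pi_u$ satisfying (C1) and (C2). This is a linear feasibility problem. If it is feasible, the cost from step 2 plus $\sum_uV(u,m_u)$ is a candidate for $V(v,m_v)$.

The least candidate is $V(v,m_v)$. Minimizing over $m_v$ at each root and tracing back gives a cheapest plan.

There are $(T+1)^{\bar Q+1}$ vectors and $|\Gamma|^{D(\bar Q+1)}$ tables, and $|\Gamma|=O(\Lambda\eta^{-1}\log(M/\eta))$. So one cell requires at most $M(c\Lambda)^c$ arithmetic steps and linear programs, where $c$ is an integer depending only on $\varepsilon$ and $p$. Since $\Lambda^c\le c!\,e^\Lambda=c!\,O(M^2)$, this is a function of $\varepsilon$ and $p$ times a fixed polynomial in $M$.

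The forest has depth $O(1+\max_j|\log_2G_j|)$, with at most $DM$ cells in each generation. The linear programs have dimension depending only on $\varepsilon$ and $p$, and we take basic solutions. Lemma 5 multiplies the resulting matrices along leaf-to-root paths. Hence all bit lengths, and the size of the output, also obey the stated bound. ∎

**Proof of Theorem 1.** Schedule the good jobs according to a cheapest counter plan, and the bad jobs as in $B$. By Lemmas 2 and 5, this is a schedule $A'$. For every schedule $P$, Lemmas 4 and 6 and inequality (2) give

$$\mathrm{cost}(A')\le(1+\delta)\,\mathrm{cost}(P)+4\delta\sum_jw_jG_j\le(1+\delta)\,\mathrm{cost}(P)+8\delta\,\mathrm{cost}(A).$$

Take the infimum over $P$. The running time follows from Lemmas 2 and 7. ∎

**Proof of Theorem 2.** Let $A_0$ serve the jobs in order of arrival, giving job $j$ the whole system for time $x_j$. Since $1\le\sigma_j(1)\le2$, this is a schedule, and

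$$\frac12\sum_jw_jx_j\le\mathrm{OPT}\le\mathrm{cost}(A_0)\le\sum_jw_j\sum_ix_i.$$

Obtain $A_{i+1}$ from the guide $A_i$ by Theorem 1. Since $8\delta\le1/4$, induction gives

$$\mathrm{cost}(A_i)\le\frac{1+\delta}{1-8\delta}\,\mathrm{OPT}+4^{-i}\mathrm{cost}(A_0)\le\left(1+\frac\varepsilon2\right)\mathrm{OPT}+4^{-i}\mathrm{cost}(A_0).$$

After $L^{O(1)}+O(\log(1/\varepsilon))$ rounds, the last term is at most $\frac\varepsilon4\sum_jw_jx_j\le\frac\varepsilon2\mathrm{OPT}$.

Every guide costs at most $3\,\mathrm{cost}(A_0)$. So $x_j/2\le G_j\le6\,\mathrm{cost}(A_0)/w_j$ in every round, and $|\log_2G_j|$ stays polynomial in $L$. Only the powers of two $G_j$ and $a_j$ pass from one round to the next, so bit lengths do not accumulate. ∎

## 4 Exact Optimization Is Hard

We now prove Theorem 3. The notation of this section is independent of Sections 2 and 3. Put $q=1/p>1$. Every job has weight 1 and runs at rate $\theta^p$. We work with the sum of the completion times $C_j$, which differs from total flow time by the constant $\sum_jr_j$. A job holds no servers after it completes.

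We reduce from 3-Partition. The input consists of positive integers $a_1,\dots,a_n$ with $n=3m$, $m\ge2$, $\sum_va_v=mB$ and $B/4<a_v<B/2$. The question is whether they can be split into $m$ groups of sum $B$. This is NP-complete even when $B$ is bounded by a polynomial in $m$ [11].

Let $\delta=(mB)^{-c}$, where $c$ is a sufficiently large integer depending only on $p$. We write $O^*(\delta^k)$ for a quantity of absolute value at most $(mB)^{c'}\delta^k$, where $c'$ depends on $p$ but not on $c$. Constants in ordinary $O(\cdot)$ terms also depend only on $p$. We use finitely many such estimates. So we may choose $c$ to make each $O^*(\delta^k)$ term smaller than $\delta^{k-1/4}$ in absolute value.

### 4.1 The Construction

Time will consist of $m+n$ short **openings**, separated by **barriers** that are filled with tiny jobs. For each group $u$ and item $v$ there is a **main job** $(u,v)$, which arrives at opening $u$. It can sensibly finish either **early**, in opening $m+v-1$, or **late**, in opening $m+v$. Finishing late means that item $v$ is placed in group $u$.

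**The two options.** Define

$$\gamma_i=\delta\quad(1\le i<m),\qquad\gamma_m=1,\qquad\gamma_{m+v}=\delta a_v\quad(1\le v\le n),$$

and let $t_i=(q-1)(\gamma_1+\dots+\gamma_i)$, with $t_0=0$. For $j=(u,v)$ and $i\ge u$, put $y_j(i)=\gamma_u+\dots+\gamma_i$.

Define $\chi_j>0$ by letting $\chi_j^{-q}$ be the average of $y^{-q}$ over the interval $[y_j(m+v-1),\,y_j(m+v)]$. Then $\chi_j$ lies in this interval, so $1\le\chi_j\le2$. Put

$$\mu_j(i)=\left(\frac{\chi_j}{y_j(i)}\right)^q,\qquad\Phi_j(i)=t_i+\mu_j(i)\,y_j(i).$$

We will see that $\Phi_j(i)$ is the completion time plus the price of the servers that job $j$ needs in order to finish in opening $i$. The choice of $\chi_j$ makes the early and late options tie.

**Lemma 8.** *Let $j=(u,v)$.*

*(a) $\Phi_j(m+v-1)=\Phi_j(m+v)$, and this common value $\Phi^*_j$ equals $q+O^*(\delta)$. Every other $i\ge u$ has $\Phi_j(i)\ge\Phi_j^*+\delta^3$.*

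*(b) For $z\in\{0,1\}$, we have $\mu_j(m+v-1+z)=1+\frac q2\delta a_v(1-2z)+O^*(\delta^2)$.*

The proof is a Taylor expansion, given in Appendix B.

**Loads and capacities.** A choice $z\in\{0,1\}^{m\times n}$ gives job $j=(u,v)$ the last opening $i_j=m+v-1+z_{uv}$. The job is then **present** in openings $u,\dots,i_j$. The **load** $L_i(z)$ is the sum of $\mu_j(i_j)$ over the jobs present in opening $i$.

Call $z$ a **partition** if $\sum_uz_{uv}=1$ for every $v$ and $\sum_va_vz_{uv}=B$ for every $u$. We choose capacities that match the loads of a partition:

$$U_u=un+\frac q2\,\delta\,u(m-2)B\qquad(1\le u<m),$$

$$U_{m+v}=m(n-v)+1+\frac q2\,\delta\Big((m-2)\sum_{v'>v}a_{v'}-a_v\Big)\qquad(1\le v\le n).$$

Opening $u<m$ holds the jobs of groups $1,\dots,u$. Opening $m+v$ holds all jobs of the items $v'>v$ and the late jobs of item $v$. So Lemma 8(b) gives, for every $z$,

$$L_u(z)-U_u=q\delta\Big(uB-\sum_{u'\le u}\sum_va_vz_{u'v}\Big)+O^*(\delta^2)\qquad(u<m),\tag{8}$$

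$$L_{m+v}(z)-U_{m+v}=\sum_uz_{uv}-1+O^*(\delta).\tag{9}$$

If $z$ is a partition, Lemma 8(b) gives the sharper estimate

$$L_i(z)-U_i=O^*(\delta^2)\qquad\text{for all }i\ne m.\tag{10}$$

Let $S=\sum_v\big((m-1)t_{m+v-1}+t_{m+v}\big)$. This is the value of $\sum_jt_{i_j}$ whenever each item has exactly one late job. Define the remaining capacity $U_m$ by

$$\sum_{i=1}^{m+n}\gamma_iU_i=\sum_{j\text{ main}}\Phi^*_j-S+\delta^4.\tag{11}$$

Since $S=mn(q-1)+O^*(\delta)$, we get $U_m=mn+O^*(\delta)$. Thus every $U_i$ is at least $1/2$ and is $O^*(1)$.

**The jobs.** Let $\tau=\delta^6$, $H=q+2$ and $R=\delta^{-\lceil q(q+11)\rceil}$.

- Opening $i$ is the interval $[t_i-\tau\gamma_iU_i^p,\ t_i)$. The barriers are the $m+n+1$ remaining intervals of $[0,H)$. Each barrier has length at least $(q-1)\delta/2$.
- Main job $j=(u,v)$ has size $\tau\chi_j$ and arrives at the start of opening $u$.
- Each barrier is cut into $R\delta^{-6}$ equal **slots**. At the start of a slot of length $e$, there arrive $R$ **blockers**, each of size $eR^{-p}$.

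Write $e_j$ for the slot length of blocker $j$, so that $e_j\le H\delta^6/R$. The target value is

$$C^*=S+\sum_{j\text{ blocker}}(r_j+e_j).$$

**An identity.** A job that holds the fraction $\nu/U_k$ of the system throughout opening $k$ receives work $\tau\gamma_k\nu^p$. Define

$$\Delta(y)=y-1-q(y^p-1)\qquad(y\ge0).$$

This function is convex, with $\Delta(1)=\Delta'(1)=0$ and $\Delta''(y)=(1-p)y^{p-2}$. So it is nonnegative. It is within constant factors of $(y-1)^2$ on $[1/2,2]$, and it is bounded away from zero elsewhere.

Let $j=(u,v)$, $i\ge u$ and $\mu=\mu_j(i)$. Expanding $\Delta$ and using $\mu^py_j(i)=\chi_j$ shows that, for all $\nu_u,\dots,\nu_i\ge0$,

$$t_i+\sum_{k=u}^i\gamma_k\nu_k=\Phi_j(i)+\mu\sum_{k=u}^i\gamma_k\Delta\Big(\frac{\nu_k}\mu\Big)+q\mu^{1-p}\Big(\sum_{k=u}^i\gamma_k\nu_k^p-\chi_j\Big).\tag{12}$$

Both directions of the reduction use this identity.

### 4.2 From a Partition to a Schedule

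**Lemma 9.** *If a partition exists, then some schedule has $\sum_jC_j\le C^*$.*

*Proof.* Give each blocker the fraction $1/R$ of the system during its slot. It completes at time $r_j+e_j$.

Let $z$ be a partition, and write $\mu_j=\mu_j(i_j)$. Main job $j$ receives the fraction $\nu_{jk}/U_k$ in each opening $k$ in which it is present. For $k\ne m$ we set

$$\nu_{jk}=\mu_j\,\frac{U_k}{L_k(z)}.$$

This fills opening $k$ exactly. By (10), $\nu_{jk}=\mu_j+O^*(\delta^2)$.

Every main job is present in opening $m$. Choose $\nu_{jm}$ so that $\sum_{k=u}^{i_j}\gamma_k\nu_{jk}^p=\chi_j$, which completes the job by time $t_{i_j}$. Since $\gamma_m=1$ and all other $\gamma_k$ are $O^*(\delta)$, this gives $\nu_{jm}=\mu_j+O^*(\delta^3)>0$.

It remains to check that opening $m$ is not overloaded. In (12), the last term vanishes and the middle term is $O^*(\delta^5)$. Summing (12) over the main jobs and using (11), we get

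$$\sum_{k\ne m}\gamma_kU_k+\sum_j\nu_{jm}=\sum_j\Phi_j^*-S+O^*(\delta^5)=\sum_k\gamma_kU_k-\delta^4+O^*(\delta^5).$$

Hence $\sum_j\nu_{jm}\le U_m$. The completion times of the main jobs sum to at most $S$. ∎

### 4.3 From a Schedule to a Partition

**Lemma 10.** *If some schedule has $\sum_jC_j\le C^*+\delta^4$, then a partition exists.*

*Proof.* We use a Lagrangian bound in which jobs pay for servers.

Every job makes the *barrier payment* $\frac R{q-1}\int_{\text{barriers}}\theta_j$. Since the total allocation is at most 1, these payments add up to at most $\sum_{j\text{ blocker}}e_j/(q-1)$.

For a main job $j$, let $\nu_{jk}$ be $U_k$ times the average of $\theta_j$ over opening $k$. Then $\sum_j\nu_{jk}\le U_k$. A main job also makes the *opening payment* $\sum_k\gamma_k\nu_{jk}$. The **charge** of a job is its completion time plus its payments.

*Blockers.* Consider a blocker with slot length $e$ that arrives at least $eq/(q-1)$ before the end of its barrier. We claim that its charge is at least $r_j+eq/(q-1)$.

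This is clear if its flow time $F$ is at least $eq/(q-1)$. Otherwise it runs entirely inside the barrier, and Jensen's inequality gives $\int\theta_j\ge e^qF^{1-q}/R$. Its charge is then at least $r_j+F+e^qF^{1-q}/(q-1)$. This expression is minimized at $F=e$, which proves the claim.

Each barrier has $O(R)$ other blockers. Each of them has charge at least $r_j$, and so falls short of the claimed bound by $O(\delta^6/R)$. Therefore

$$\sum_{j\text{ blocker}}\mathrm{charge}_j-(\text{all barrier payments})\ge\sum_{j\text{ blocker}}(r_j+e_j)-O^*(\delta^6).\tag{13}$$

*Main jobs.* For $j=(u,v)$, let $i_j\ge u$ be the last opening that starts before $C_j$. Write $\mu_j=\mu_j(i_j)$, and put

$$E_j=\Phi_j(i_j)-\Phi^*_j+\mu_j\sum_{k=u}^{i_j}\gamma_k\Delta(\nu_{jk}/\mu_j).$$

By Lemma 8(a), $E_j\ge0$. We claim that

$$\mathrm{charge}_j\ge\Phi^*_j+\min\{1,E_j\}-O^*(\delta^6).\tag{14}$$

If the charge exceeds $H$, this follows from $\Phi_j^*\le q+1$.

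Otherwise $C_j\le H$, and the job's barrier payment is at most $H$. By Hölder's inequality, the work it receives in barriers is at most

$$H^{1-p}\left(\frac{H(q-1)}R\right)^p=O(\delta^{q+11}).$$

By Jensen's inequality, it receives work at most $\tau\gamma_k\nu_{jk}^p$ in opening $k$. Hence

$$\sum_{k=u}^{i_j}\gamma_k\nu_{jk}^p\ge\chi_j-O(\delta^{q+5}).$$

Since $y_j(i_j)\ge\delta$, we have $\mu_j^{1-p}\le(2/\delta)^{q-1}$. So the last term of (12) is at least $-O(\delta^6)$. Also $C_j\ge t_{i_j}-O^*(\delta^6)$, because openings have length $O^*(\delta^6)$. Now (12) gives (14).

*Adding up.* The total completion time is the total charge minus the total payment. By (13), (14) and (11),

$$\sum_jC_j\ge C^*-\delta^4+\sum_{j\text{ main}}\min\{1,E_j\}+\sum_k\gamma_k\Big(U_k-\sum_j\nu_{jk}\Big)-O^*(\delta^6).$$

All terms of the two sums are nonnegative. By the hypothesis, each is therefore at most $3\delta^4$.

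By Lemma 8(a), every $i_j$ is then the early or the late opening of job $j$. This defines a choice $z$, and $1/2\le\mu_j\le2$ by Lemma 8(b).

Since $\gamma_k\ge\delta$, we have $\Delta(\nu_{jk}/\mu_j)\le6\delta^3$ whenever $j$ is present in opening $k$. So $\nu_{jk}=\mu_j+O(\delta^{3/2})$ in these openings, and $\nu_{jk}=0$ in all others. Likewise $0\le U_k-\sum_j\nu_{jk}\le3\delta^3$. It follows that

$$L_k(z)-U_k=O^*(\delta^{3/2})\qquad\text{for every }k.$$

By (9), the integer $\sum_uz_{uv}-1$ is $O^*(\delta)$, so it is zero. By (8), the integer $uB-\sum_{u'\le u}\sum_va_vz_{u'v}$ is $O^*(\delta^{1/2})$, so it is zero for every $u<m$. Thus every item lies in exactly one group, and each of the first $m-1$ groups has sum $B$. The last group then has sum $B$ as well. ∎

### 4.4 Completing the Reduction

**Proof of Theorem 3.** It remains to make the data integral. The number $M$ of jobs is polynomial in $mB$, and so is $1/x_{\min}$, where $x_{\min}$ is the smallest size. All arrival times and sizes are at most $H$, and $C^*\le MH$. Since $p$ is a fixed rational, these numbers can be computed to any inverse-polynomial accuracy in polynomial time.

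Let $\rho\ge4/x_{\min}$ be an integer. Replace each arrival time and size by a nonnegative multiple of $1/\rho$ that is no larger and differs from it by at most $2/\rho$. If a partition exists, the schedule of Lemma 9 remains feasible.

Conversely, take a schedule for the rounded instance. Apply the time change $t\mapsto(1+\alpha)t+2/\rho$, where $\alpha=4/(\rho x_{\min})$. No job now runs before its original arrival time, and each job receives at least its original size. So the result is a schedule for the original instance. We can choose $\rho$ polynomially bounded and so large that

$$(1+\alpha)\left(C^*+\frac{\delta^4}2\right)+\frac{2M}\rho\le C^*+\delta^4.$$

By Lemma 10, if no partition exists, every schedule for the rounded instance has total completion time greater than $C^*+\delta^4/2$.

The last display implies $1/\rho\le\delta^4/8$. So we can compute a threshold in $[C^*,\,C^*+\delta^4/4]$ that is a multiple of $1/\rho$. Subtract the sum of the rounded arrival times from the threshold, and multiply all data by $\rho$. The result is an instance of total flow time, with polynomially bounded integer data, that meets the threshold exactly when a partition exists. This proves strong NP-hardness.

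When no partition exists, the optimum exceeds the threshold by at least an inverse-polynomial fraction of the threshold. A fully polynomial-time approximation scheme would therefore decide 3-Partition in polynomial time. ∎

## 5 Discussion

### 5.1 What Makes the Scheme Work?

Diminishing returns play two opposite roles. They make every job want a share of every moment of its lifetime. This couples decisions at distant times, and Theorem 3 exploits the coupling.

They also make small errors cheap to repair. Removing a fraction $\eta$ of a job's servers loses at most a fraction $\eta$ of its work. An allocation of the same order, granted at a time when the job would otherwise hold nothing, provides a rate of order $\eta^p$. For $p<1$ and small $\eta$, the gain outweighs the loss. This is why Theorem 2 needs no extra speed.

The counter handles the remaining obstacle. Rounding the occupied fraction of the system upward on each time scale would lose too much, because the number of scales is unbounded. Unbiased rounding has total variance controlled by the total allocation, whatever the number of scales. Concavity then lets Lemma 5 remove the randomness at no cost.

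### 5.2 Limitations

The algorithm is offline, so it does not improve any competitive ratio. Its running-time factor $f(\varepsilon,p)$ is very large and grows without bound as $p\to1$. We do not propose it as a practical scheduler. On the batch instances that heSRPT covers, heSRPT is exact and far faster.

Condition (1) must hold for fractional allocations near zero. It therefore excludes $\min\{k,1\}$ and Amdahl's law, which are asymptotically linear there. Theorem 3 relies on arrivals, so it does not determine the exact complexity of a batch with arbitrary weights or unequal exponents.

## 6 Conclusion

The heSRPT theorem solves the batch problem for a common speedup function $k^p$. With arrival times, that problem is strongly NP-hard for every fixed rational $p\in(0,1)$. Nevertheless, the offline optimum can be approached within any factor $1+\varepsilon$ in time $f(\varepsilon,p)L^{O(1)}$, even with arbitrary weights and job-dependent $p$-sublinear speedups. Unless P = NP, this guarantee can be strengthened neither to an exact polynomial-time algorithm nor to a scheme that is polynomial in $1/\varepsilon$.

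## Appendix A: Proof of Lemma 4

Choose $\beta$ and $z$ independently and uniformly, and fix a job $j$. Since $\zeta G_j$ is a power of two, $D\ell_j=2^i\zeta G_j$ with $i$ uniform on $\{1,\dots,h\}$.

Condition on $\beta$. The integer $Z/(D\ell_j)$ is a power of two, so it is coprime to $h$. Hence the endpoints of the cells of length $D\ell_j$, for the $h$ values of $z$, form disjoint sets whose union is $(D\ell_j/h)\mathbb Z$.

An interval of length $2KG_j$ contains at most $2KG_jh/(D\ell_j)+1$ of these points. So the conditional probability that $j$ is bad is at most $2^{-i}\cdot2K/\zeta+1/h$. Averaging over $i$ gives

$$\Pr[j\text{ is bad}]\le\frac{2K/\zeta+1}h\le\frac{3K}{\zeta h}\le\frac\delta K.$$

The lemma follows by linearity of expectation. ∎

## Appendix B: Proof of Lemma 8

Write $y_0=y_j(m+v-1)$ and $y_1=y_j(m+v)=y_0+\delta a_v$. Both are at least 1 and equal $1+O^*(\delta)$.

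(a) We have $\Phi_j(i)=t_{u-1}+g(y_j(i))$, where

$$g(y)=(q-1)y+\chi_j^qy^{1-q},\qquad g'(y)=(q-1)\left(1-\chi_j^qy^{-q}\right).$$

By the definition of $\chi_j$, the integral of $g'$ over $[y_0,y_1]$ is zero. So $g(y_0)=g(y_1)$, and $\Phi_j^*=q+O^*(\delta)$.

The function $g$ is convex, with $g'(y_0)\le0\le g'(y_1)$. On $(0,3]$ its second derivative is at least $c_0=q(q-1)3^{-q-1}$. Every other value $y_j(i)$ is at most $y_0-\delta$ or at least $y_1+\delta$. At such a point, $g$ exceeds $g(y_0)$ by at least $c_0\delta^2/2\ge\delta^3$.

(b) Let $\bar y=(y_0+y_1)/2$. The average of $y^{-q}$ over $[y_0,y_1]$ is $\bar y^{-q}+O^*(\delta^2)$, so $\chi_j=\bar y+O^*(\delta^2)$. Hence

$$\frac{\chi_j}{y_z}=1+\frac{\delta a_v(1-2z)}{2y_z}+O^*(\delta^2)=1+\frac{\delta a_v(1-2z)}2+O^*(\delta^2).$$

Raising this to the power $q$ gives the claim. ∎
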